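# On the uniqueness of multilinear decomposition below the k-rank bound

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Sidiropoulos–Bro theorem guarantees uniqueness of an $F$-component $N$-linear model whose k-ranks add up to at least $2F+N-1$. We define higher k-ranks of a matrix and show that, under two side conditions on the ordinary k-ranks, they may be used in this inequality in place of some of the k-ranks. The new inequality is sharp. Suppose, for instance, that one $I\times F$ loading matrix is generic, with $I\le F$ and $F/I$ bounded. Then it suffices that the other k-ranks, capped at $I$ and each reduced by one, add up to $F+O(1)$. This holds however the other matrices are chosen, and it is optimal up to the additive constant. A smaller gain can be certified for a given matrix by one additional rank computation.

KEY WORDS: PARAFAC; CANDECOMP; multiway analysis; uniqueness; k-rank; Khatri–Rao product; identifiability

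## 1. INTRODUCTION

Take $N\ge3$ matrices $\mathbf A^{(\delta)}\in\mathbb C^{I_\delta\times F}$ with non-zero columns $\mathbf a_f^{(\delta)}$, where $F\ge2$, and form the $N$-way array

$$\underline{\mathbf X}=\sum_{f=1}^F\mathbf a_f^{(1)}\otimes\cdots\otimes\mathbf a_f^{(N)}\tag{1}$$

We call the model (1) *unique* if every expression of $\underline{\mathbf X}$ as a sum of at most $F$ rank-1 arrays consists of the same terms. The array then has rank $F$ and determines the loading matrices up to column scaling and a common permutation.

Kruskal [1] for $N=3$, and Sidiropoulos and Bro [2] for all $N$, proved uniqueness when the k-ranks of the loading matrices satisfy

$$\sum_{\delta=1}^N k_{\mathbf A^{(\delta)}}\ge2F+N-1\tag{2}$$

Lovitz and Petrov [3] generalized this theorem. Let $r_\delta(S)$ be the rank of the columns of $\mathbf A^{(\delta)}$ indexed by $S$. They require only that

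$$\sum_\delta\bigl(r_\delta(S)-1\bigr)\ge2|S|-1\tag{3}$$

for every set $S$ of two or more components, and they allow modes to be merged first, in a way that depends on $S$. For three-way arrays, Domanov and De Lathauwer [4] gave conditions that couple the loading matrices, and Gubkin [5] unified them. Recent work has drawn further conclusions from these hypotheses, concerning border rank [6] and polynomial-time recovery [7].

Derksen [8] showed that (2) is sharp: below it, Vandermonde matrices with common nodes give non-unique models. Ranks of column subsets do not distinguish a Vandermonde matrix from a generic one. So when ranks and k-ranks coincide, no criterion based on such ranks of the individual matrices can improve on (2).

We get past this barrier by a finer invariant of a single matrix. The k-rank records the sparse vectors in the null space, whereas the *higher k-ranks* defined below record the Khatri–Rao products in it. We prove that, under two side conditions, they may replace k-ranks in (2).

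To see the size of the gain, let all loading matrices be $I\times F$ with k-rank $I$. Condition (2) allows $F\le(N(I-1)+1)/2$. We show that if $I\ge16(N-1)^2$ and one matrix is generic, the model is unique for

$$F\le(N-1)(I-1)-8(N-1)^2$$

The other $N-1$ matrices may be chosen with full knowledge of the generic one. No such guarantee is possible for $F>(N-1)(I-1)$.

Much larger $F$ is attainable when all the matrices are generic [9], and tests that examine several modes jointly [3–5,10] cover models that ours does not. In the other direction, we exhibit three-way models that our theorem covers and the criteria of References [3] and [5] do not. We also give a criterion that strictly contains that of Reference [3].

Section 2 defines the higher k-ranks and proves two lemmas. Section 3 gives the main theorem, two ways of verifying its hypothesis, and the examples. Section 4 concludes, and the Appendix holds one deferred proof.

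## 2. PRELIMINARIES

**Definition 1**

The k-rank $k_{\mathbf A}$ of a matrix with $F$ columns is the largest $k\le F$ such that any $k$ of its columns are linearly independent.

The result to be improved is the following [2].

**Theorem 1 (Sidiropoulos and Bro)**

If (2) holds, then the model (1) is unique.

We shall work with row spaces. For a finite set $T$, vectors in $\mathbb C^T$ are multiplied entry by entry. For subspaces $\mathcal U,\mathcal V\subseteq\mathbb C^T$, let $\mathcal{UV}$ be the span of all products $uv$. If $\mathcal U$ and $\mathcal V$ are the row spaces of $\mathbf U$ and $\mathbf V$, then $\mathcal{UV}$ is the row space of the Khatri–Rao product $\mathbf U\odot\mathbf V$.

Orthogonality refers to the bilinear form $\sum_fu_fv_f$, and $\mathcal U|_S$ is the restriction of $\mathcal U$ to the coordinates in $S$. A subspace has *full support* if no coordinate vanishes on all of it. Such a subspace is spanned by vectors without zero entries.

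The first lemma is a known rank version of Lemma 1 of Reference [2] (see also Reference [11]).

**Lemma 1 (rank of Khatri–Rao product)**

Let $k\ge1$, and let $\mathcal C\subseteq\mathbb C^T$ be the row space of a matrix $\mathbf C$ in which every set of at most $k$ columns is independent. If $\mathcal U\subseteq\mathbb C^T$ has full support, then

$$\dim\mathcal{CU}\ge\min(|T|,\ \dim\mathcal U+k-1)$$

*Proof*

Let $\mathbf U$ have row space $\mathcal U$. Choose $\min(|T|,\dim\mathcal U+k-1)$ indices that include a column basis of $\mathbf U$. Suppose that the corresponding columns of $\mathbf C\odot\mathbf U$ satisfy a dependency with support $S\ne\emptyset$. By Sylvester's inequality, the ranks of $\mathbf C$ and $\mathbf U$ on $S$ add up to at most $|S|$. But these ranks are at least $\min(k,|S|)$ and $\max(1,|S|-k+1)$, whose sum is $|S|+1$. ■

In particular, the Khatri–Rao product of several loading matrices has independent columns once the numbers $k_{\mathbf A^{(\delta)}}-1$ add up to at least $F-1$.

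Lemma 1 holds with equality for Vandermonde matrices with common nodes. The next definition measures how far a given matrix is from allowing equality. It is modelled on Hamidoune's isoperimetric numbers in additive combinatorics [12].

**Definition 2 (higher k-ranks)**

Let $\mathbf A$ have non-zero columns $\mathbf a_1,\dots,\mathbf a_F$, and let $L\ge1$ be an integer. A *null pair of level $L$* consists of a non-empty set $T\subseteq\{1,\dots,F\}$ and subspaces $\mathcal U,\mathcal V\subseteq\mathbb C^T$ of full support such that:

- $\sum_{f\in T}u_fv_f\mathbf a_f=\mathbf 0$ for all $u\in\mathcal U$ and $v\in\mathcal V$;
- $\dim u\mathcal V\ge L$ and $\dim v\,\mathcal U\ge L$ for all non-zero $u\in\mathcal U$ and $v\in\mathcal V$.

The *level-$L$ k-rank* of $\mathbf A$ is

$$k_{\mathbf A}^{[L]}:=\min\bigl(|T|+1-\dim\mathcal U-\dim\mathcal V\bigr)$$

taken over all null pairs of level $L$. It is $\infty$ if there are none.

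In a null pair, $\mathcal V$ is orthogonal to $\mathcal{CU}$, where $\mathcal C$ is the row space of $\mathbf A$ restricted to $T$. Lemma 1 therefore gives

$$k_{\mathbf A}\le k_{\mathbf A}^{[1]}\le k_{\mathbf A}^{[2]}\le\cdots$$

If the columns are dependent, then $k_{\mathbf A}^{[1]}=k_{\mathbf A}$. To see this, let $\mathcal U$ be spanned by a null vector with $k_{\mathbf A}+1$ non-zero entries, and let $\mathcal V$ consist of the constant vectors on its support.

The second lemma concerns a competing decomposition

$$\underline{\mathbf X}=\sum_{y\in Y}\mathbf b_y^{(1)}\otimes\cdots\otimes\mathbf b_y^{(N)},\qquad|Y|=F\tag{4}$$

in which zero terms are allowed. As in the proofs of Kruskal [1] and Rhodes [13], we remove competing terms by applying linear functionals that annihilate them.

Fix non-negative integers $n_\delta$ with sum $F$. An *allocation* is a partition of $Y$ into sets $Y_\delta$ of sizes $n_\delta$. It determines the sets

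$$X_\delta:=\bigl\{f:\ \mathbf a_f^{(\delta)}\in\operatorname{span}\{\mathbf b_y^{(\delta)}:y\in Y_\delta\}\bigr\}$$

A component $f$ *survives* if it belongs to no $X_\delta$.

**Lemma 2 (survivor lemma)**

Suppose that $n_\delta<k_{\mathbf A^{(\delta)}}$ for all $\delta$, and that any $N-1$ of the numbers $k_{\mathbf A^{(\delta)}}-1$ add up to at least $F-1$. If (4) is not a rearrangement of (1), then some allocation has a survivor.

*Proof*

Assume that no allocation has a survivor. Since $n_\delta<k_{\mathbf A^{(\delta)}}$, we always have $|X_\delta|\le n_\delta$. Hence, for every allocation, the sets $X_\delta$ partition $\{1,\dots,F\}$, and $X_\delta$ and $Y_\delta$ index two bases of the same space in mode $\delta$.

Call a mode *active* if $n_\delta>0$. There are at least two active modes, because $n_\delta<F$. The Khatri–Rao product of any $N-1$ loading matrices has independent columns. Unfolding along mode $\delta$ thus shows that the span of the $\mathbf b_y^{(\delta)}$ contains every $\mathbf a_f^{(\delta)}$, so its dimension exceeds $n_\delta$.

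Take distinct active modes $\delta,\epsilon$ and any set $S\subset Y$ of size $n_\delta$. Choose $z\in Y$ such that $S\cup\{z\}$ is independent in mode $\delta$, and choose an allocation with $Y_\delta=S$ and $z\in Y_\epsilon$. Put $S':=Y_\epsilon\setminus\{z\}$. Let $f\in X_\delta$, expand $\mathbf a_f^{(\delta)}$ in the basis indexed by $S$, and let $y\in S$ have a non-zero coefficient.

Now exchange $y$ and $z$ in the allocation. The component $f$ leaves $X_\delta$, so it must enter $X_\epsilon$. It was not in $X_\epsilon$ before, so the new space in mode $\epsilon$ is spanned by $\mathbf a_f^{(\epsilon)}$ and the vectors indexed by $S'$. This space does not depend on the choice of $y$. Neither, then, do the new $X_\epsilon$, the new $X_\delta$, and the span of $(S\setminus\{y\})\cup\{z\}$ in mode $\delta$. As $S\cup\{z\}$ is independent, there can be only one such $y$. Thus $\mathbf a_f^{(\delta)}$ is proportional to $\mathbf b_y^{(\delta)}$.

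The two bases therefore agree up to order and scale. Since $S$ was arbitrary and $k_{\mathbf A^{(\delta)}}\ge2$, each $\mathbf b_y^{(\delta)}$ is a non-zero multiple of exactly one column of $\mathbf A^{(\delta)}$. Call its index $\pi_\delta(y)$. Then $X_\delta=\pi_\delta(Y_\delta)$ for every allocation and every active mode.

In the exchange above, $\pi_\delta(y)$ enters $X_\epsilon$ when $y$ enters $Y_\epsilon$, so $\pi_\epsilon(y)=\pi_\delta(y)$. All active modes thus share one map $\pi$. It is onto, because the sets $X_\delta$ cover all components, and hence it is a bijection.

Finally, the Khatri–Rao product of the active loading matrices has independent columns, since $\sum n_\delta=F$. Comparing the coefficients of these columns shows that term $y$ of (4) equals term $\pi(y)$ of (1). This contradicts the hypothesis. ■

## 3. MAIN RESULT

**Theorem 2 (uniqueness with higher k-ranks)**

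Consider the model (1). Let $k_1,\dots,k_N$ be integers with $1\le k_\delta\le k_{\mathbf A^{(\delta)}}$, and let $L\ge1$ and $1\le M<N$. Suppose that

$$\sum_{\delta>M}(k_\delta-1)\ge F+2L-2,\qquad k_\delta<k_i+L\quad\text{whenever }i\le M<\delta\tag{5}$$

Then the model is unique provided that

$$\sum_{\delta\le M}k_{\mathbf A^{(\delta)}}^{[L]}+\sum_{\delta>M}k_\delta\ge2F+N-1\tag{6}$$

*Proof*

Suppose that (4) is not a rearrangement of (1). We shall construct a null pair for each of the first $M$ loading matrices.

*Choice of the allocation.* Put $K:=\sum_{\delta>M}(k_\delta-1)$. Arrange $K$ cells in a row, and give $k_\delta-1$ consecutive cells to each of the modes $M+1,\dots,N$ in turn. Mark the $F$ cells numbered $L,\dots,L+F-1$. Let $n_\delta$ and $w_\delta$ be the numbers of marked and unmarked cells of mode $\delta>M$, and put $n_\delta:=0$ for $\delta\le M$.

Let $\beta$ and $\gamma$ be the modes that own the first and last marked cells. No mode owns $F$ cells, so $\beta<\gamma$. Form the groups

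$$P:=\{M+1,\dots,\beta\},\qquad R:=\{\beta+1,\dots,N\}$$

Every mode in these groups, other than $\beta$ and $\gamma$, has $n_\delta=0$ or $w_\delta=0$. Moreover,

$$\sum_{\delta\in P}w_\delta=L-1,\qquad\sum_{\delta\in R}w_\delta=K-F-L+1\ge L-1\tag{7}$$

By (5), any $N-1$ of the numbers $k_\delta-1$ add up to at least $K-(L-1)\ge F$. Lemma 2 therefore supplies an allocation whose set $T$ of survivors is non-empty.

Let $\mathcal D_\delta\subseteq\mathbb C^T$ consist of the vectors $(\ell(\mathbf a_f^{(\delta)}))_{f\in T}$, where $\ell$ ranges over the linear functionals that vanish on $\mathbf b_y^{(\delta)}$ for all $y\in Y_\delta$. Each $\mathcal D_\delta$ has full support. If $n_\delta=0$, it is the row space of $\mathbf A^{(\delta)}$ restricted to $T$.

Apply one such functional in every mode. All terms of (4) vanish, and so do all terms of (1) outside $T$. With $\mathcal U:=\prod_{\delta\in P}\mathcal D_\delta$ and $\mathcal V:=\prod_{\delta\in R}\mathcal D_\delta$, this says that

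$$\mathcal U\mathcal D_1\cdots\mathcal D_M\ \perp\ \mathcal V\tag{8}$$

*A dimension estimate.* Let $\mathcal W$ be $\mathcal U$ or $\mathcal V$, let $w$ be the corresponding sum in (7), and let $i\le M$. We claim that if a non-zero vector with support $S\subseteq T$ is orthogonal to $\mathcal D_i\mathcal W$, then

$$\dim\mathcal W|_S\ge w+1\ge L\tag{9}$$

Let $\epsilon$ be whichever of $\beta,\gamma$ lies in the group defining $\mathcal W$. The columns of $\mathbf A^{(\epsilon)}$ indexed by $S$ have rank at least $\min(k_\epsilon,|S|)$. Factoring out $n_\epsilon$ vectors lowers this rank by at most $n_\epsilon$, so

$$\dim\mathcal D_\epsilon|_S\ge w_\epsilon+1+\min(0,|S|-k_\epsilon)$$

Multiply by the other factors of $\mathcal W$ one at a time, and then by $\mathcal D_i$. None of these products fills $\mathbb C^S$, because the last one does not. By Lemma 1, each further factor $\mathcal D_\delta$ of $\mathcal W$ adds at least $w_\delta$ to the dimension (use $k=1$ when $w_\delta=0$), and $\mathcal D_i$ adds at least $k_i-1$. Thus

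$$\dim\mathcal W|_S\ge w+1+\min(0,|S|-k_\epsilon),\qquad|S|>k_i+w+\min(0,|S|-k_\epsilon)$$

By (5) and (7), $k_i+w\ge k_\epsilon$. The second inequality then forces $|S|>k_\epsilon$, and the first becomes (9).

By (8), each of $\mathcal D_1\mathcal U$ and $\mathcal D_1\mathcal V$ is orthogonal to some non-zero vector. Hence (7) and (9) give

$$\dim\mathcal U+\dim\mathcal V\ge K-F+2\tag{10}$$

*The null pairs.* Put $\mathcal U_0:=\mathcal U$ and $\mathcal U_i:=\mathcal U_{i-1}\mathcal D_i$ for $i=1,\dots,M$. We show that $\mathcal U_{i-1}$ and $\mathcal U_i^\perp$ form a null pair of level $L$ for $\mathbf A^{(i)}$. Their product is orthogonal to $\mathcal D_i$, which is the first requirement of Definition 2.

By construction and (8), there are vectors $c,c'$ without zero entries such that $c\,\mathcal U\subseteq\mathcal U_{i-1}$ and $c'\mathcal V\subseteq\mathcal U_i^\perp$. Both spaces thus have full support. If $0\ne u\in\mathcal U_{i-1}$, then $c'u\perp\mathcal D_i\mathcal V$, and (9) gives $\dim u\,\mathcal U_i^\perp\ge L$. If $0\ne v\in\mathcal U_i^\perp$, then $cv\perp\mathcal D_i\mathcal U$, and (9) gives $\dim v\,\mathcal U_{i-1}\ge L$.

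It follows that $k_{\mathbf A^{(i)}}^{[L]}-1\le\dim\mathcal U_i-\dim\mathcal U_{i-1}$. Summing over $i$ and using (8) and (10), we obtain

$$\sum_{i\le M}\bigl(k_{\mathbf A^{(i)}}^{[L]}-1\bigr)\le|T|-\dim\mathcal V-\dim\mathcal U\le2F-2-K$$

This contradicts (6). ■

*Remark 1*

Theorem 1 is contained in the case $L=M=1$. Take $k_\delta=k_{\mathbf A^{(\delta)}}$ and list a mode of largest k-rank first. Then (2) implies both (5) and (6).

Theorem 2 is useful to the extent that higher k-ranks exceed ordinary ones. For a generic matrix with enough rows they soon become infinite.

**Theorem 3 (higher k-ranks of a generic matrix)**

If $IL(I-2L)\ge2F^2$, then $k_{\mathbf A}^{[L]}=\infty$ for all $\mathbf A\in\mathbb C^{I\times F}$ outside a proper algebraic subset.

*Proof*

We first count parameters. Let $\mathcal U,\mathcal V\subseteq\mathbb C^F$ both have dimension $r\le L$, with $e:=\dim\mathcal{UV}>0$. Write them as row spaces of $r\times F$ matrices with columns $\mathbf u_f$ and $\mathbf v_f$. The matrices $\mathbf M_f:=\mathbf u_f\mathbf v_f^{\mathrm T}$ span a space $\Lambda$ of dimension $e$, and they determine $\mathcal{UV}$.

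The rank-1 matrices form a manifold of dimension $2r-1$. Its tangent space at $\mathbf M_f\ne\mathbf 0$ is $\mathcal T_f=\{\mathbf u_f\mathbf x^{\mathrm T}+\mathbf y\mathbf v_f^{\mathrm T}\}$. Let $\mathcal U_f$ and $\mathcal V_f$ be the subspaces of $\mathcal U$ and $\mathcal V$ on which coordinate $f$ vanishes. The image of $\Lambda$ modulo $\mathcal T_f$ has dimension $\dim\mathcal U_f\mathcal V_f$, so

$$\tau:=\max_{\mathbf M_f\ne\mathbf 0}\dim(\Lambda\cap\mathcal T_f)=\max_{\mathbf M_f\ne\mathbf 0}\bigl(e-\dim\mathcal U_f\mathcal V_f\bigr)\le2r-1$$

For fixed $r,e,\tau$, the tuples $(\mathbf M_1,\dots,\mathbf M_F)$ form a constructible set of dimension at most $e(2r-1)+(F-e)\tau$. Indeed, some $e$ of the matrices determine $\Lambda$. Each of the others is zero, or is a point at which the variety of rank-1 matrices in $\Lambda$ has local dimension at most $\tau$.

For a given tuple, the inclusion $\mathcal{UV}\subseteq\ker\mathbf A$ imposes $Ie$ independent linear conditions on $\mathbf A$. There are finitely many triples $(r,e,\tau)$. Hence, for $\mathbf A$ outside a proper algebraic subset, every such pair with $\mathcal{UV}\subseteq\ker\mathbf A$ satisfies

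$$Ie\le e(2r-1)+(F-e)\tau\le F(2r-1)\tag{11}$$

Suppose that such an $\mathbf A$ has a null pair of level $L$, and extend its vectors by zeros to $\mathbb C^F$. Choose generic $L$-dimensional subspaces $\mathcal U^*$ and $\mathcal V^*$ of its two members. The second member has rank at least $L$ on the support of each non-zero vector of the first, and there are finitely many supports. Therefore $uv\ne0$ for all non-zero $u\in\mathcal U^*$ and $v\in\mathcal V^*$.

Among subspaces $\mathcal U\subseteq\mathcal U^*$ and $\mathcal V\subseteq\mathcal V^*$ of equal dimension $r\ge1$, choose a pair minimizing $\mu:=e/r^2$. Applying (11) to $\mathcal U^*,\mathcal V^*$ shows that $\mu<2F/(IL)$.

The kernel of the multiplication map $\mathcal U\otimes\mathcal V\to\mathcal{UV}$ has codimension $e$. It misses the projective variety of rank-1 tensors, which has dimension $2r-2$, so $e\ge2r-1$ (Hopf's lemma). Minimality gives $\dim\mathcal U_f\mathcal V_f\ge\mu(r-1)^2$, whence

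$$\tau\le\mu(2r-1)\le\mu e$$

Substituting this in the first inequality of (11) yields

$$I\le2r-1+F\mu<2L+\frac{2F^2}{IL}$$

contrary to the hypothesis. ■

**Corollary 1 (one generic mode)**

(i) Let $I\le F$ and $IL(I-2L)\ge2F^2$. For all $\mathbf A^{(1)}\in\mathbb C^{I\times F}$ outside a proper algebraic subset, every model with this first loading matrix and with

$$\sum_{\delta\ge2}\bigl(\min(k_{\mathbf A^{(\delta)}},I)-1\bigr)\ge F+2L-2$$

is unique.

(ii) For every $\mathbf A^{(1)}$, and all $k_2,\dots,k_N\ge2$ with $\sum_{\delta\ge2}(k_\delta-1)\le F-1$, there is a non-unique model with this first loading matrix and these k-ranks.

*Proof*

A generic $\mathbf A^{(1)}$ has k-rank $I$, so (i) follows from Theorem 3 and Theorem 2 with $M=1$.

For (ii), use Vandermonde matrices with $k_\delta$ rows and common distinct nodes $t_1,\dots,t_F$. The model is $\sum_f\mathbf a_f^{(1)}\otimes\mathbf p(t_f)$, where $\mathbf p$ is a vector polynomial of degree at most $F-1$. For a new node $t_0$, interpolation expresses $\mathbf p(t_1)$ in terms of $\mathbf p(t_0),\mathbf p(t_2),\dots,\mathbf p(t_F)$ with non-zero coefficients. Substitution gives a different decomposition with at most $F$ terms. ■

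*Remark 2*

One may take $L=\lceil4F^2/I^2\rceil$ whenever this is at most $I/4$. The gap between (i) and (ii) is then bounded when $F/I$ is. The bound quoted in Section 1 is the case $L=4(N-1)^2$. For $N=3$, with all k-ranks equal to $I\ge36$, the choice $L=9$ gives uniqueness for $F\le2I-18$. Kruskal's condition gives $F\le3I/2-1$, and (ii) rules out a guarantee for $F\ge2I-1$.

We now turn to a given matrix. For a set $Q$ of fewer than $k_{\mathbf A}$ column indices, let $\mathbf A/Q$ be the matrix of the remaining columns, taken modulo the span of those in $Q$. Squares of such reduced matrices are used in cryptanalysis to detect hidden Vandermonde structure [14]. Put $\varphi:=(\sqrt5-1)/2$.

**Theorem 4 (rank certificates)**

(i) If $(\mathbf A/Q)\odot(\mathbf A/Q)$ has independent columns for one set $Q$ with $|Q|<k_{\mathbf A}$, then $k_{\mathbf A}^{[L]}=\infty$ for all $L>(F-|Q|)/(2+\varphi)$.

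(ii) Let $0\le j<k_{\mathbf A}$ and $h\ge1$. If $(\mathbf A/Q)\odot(\mathbf A/Q)$ has k-rank at least $h$ for every $Q$ of size $j$, then

$$k_{\mathbf A}^{[L]}\ge j+1+\min\Bigl(\varphi L,\ \sqrt{L(L+h-1)}-L\Bigr)$$

The proof is in the Appendix. Taking $M=1$ and $L=\lfloor0.382(F-|Q|)\rfloor+1$ in Theorem 2 gives the following.

**Corollary 2 (one certified mode)**

Suppose that $\mathbf A^{(1)}$ has the largest k-rank and passes the test of Theorem 4(i) with the set $Q$. Then the model is unique provided that

$$\sum_{\delta\ge2}\bigl(k_{\mathbf A^{(\delta)}}-1\bigr)\ge F+0.764\,(F-|Q|)$$

In Theorem 1 the corresponding right-hand side is $F+(F-k_{\mathbf A^{(1)}})$. A generic $I\times F$ matrix with $\sqrt{2F}\le I\le F$ passes the test with $|Q|=I-\lceil\sqrt{2F}\rceil$, because up to $m(m+1)/2$ generic symmetric rank-1 matrices of order $m$ are independent. The certified gain is then $0.236(F-I)-O(\sqrt F)$.

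*Remark 3*

Inequality (6) is sharp for every $N\ge3$ and every prescribed gain $g=k_{\mathbf A^{(1)}}^{[L]}-k_{\mathbf A^{(1)}}\ge0$. We adapt the construction of Reference [8]. Put $M=1$, $d=2g+2$ and $L=d^2$. For large $F$, choose $k_1\ge\dots\ge k_N$ as equal as possible, with

$$g+\sum_\delta k_\delta=2F+N-2$$

Then (5) holds. Fix distinct nodes $t_1,\dots,t_{2F}$. Let the rows of $\mathbf A^{(1)}$ be the values at $t_1,\dots,t_F$ of $k_1$ generic polynomials of degree $k_1-1+g$. Let the other matrices be Vandermonde on the same nodes, with $k_\delta$ rows. The k-ranks are $k_1,\dots,k_N$.

For any $Q$ of size $j=k_1-g-3$, the rows of $\mathbf A^{(1)}/Q$ are, up to column scaling, the values of $g+3$ generic polynomials of degree $d$. Their pairwise products span all polynomials of degree at most $2d$, as this is already so for the monomials with exponents $0,1,3,5,\dots,d-1,d$. Theorem 4(ii) with $h=2d+1$ now gives $k_{\mathbf A^{(1)}}^{[L]}>j+d$, that is, $k_{\mathbf A^{(1)}}^{[L]}\ge k_1+g$.

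On the other hand, the rank-1 terms are values of a vector polynomial $\mathbf p$ of degree $2F-2$, so

$$\sum_{f=1}^{2F}\frac{\mathbf p(t_f)}{\prod_{s\ne f}(t_f-t_s)}=\mathbf 0$$

With these weights absorbed in the last mode, the first $F$ terms form a non-unique model. By Theorem 2 the gain is exactly $g$, and (6) fails by exactly one.

*Remark 4*

For a three-way model with loading matrices $\mathbf A,\mathbf B,\mathbf C$, Gubkin's criterion [5] in its most general form (Condition W) requires

$$\operatorname{rank}\bigl(\mathbf A\operatorname{diag}(c)\mathbf B^{\mathrm T}\bigr)\ge\min\bigl(\mathrm w(c),\ F-\operatorname{rank}\mathbf C+2\bigr)\tag{12}$$

for all $c$ in the row space of $\mathbf C$, where $\mathrm w(c)$ counts the non-zero entries. Let $I\ge36$ and $(3I-1)/2\le F\le2I-18$. We construct $I\times I\times I$ models that Corollary 1 covers although (3) fails, and although (12) fails for every ordering of the modes.

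Put $m:=2I-F-1$, so that $m\le F-I$ and $2m+1\le I$. Make the following generic choices in turn:

- an $I\times F$ matrix $\mathbf A$, and a matrix $\mathbf G$ with $m$ rows from $\ker\mathbf A$;
- a completion of $\mathbf G$ to an $I\times F$ matrix $\mathbf B$, and a matrix $\mathbf H$ with $m$ rows from $\ker\mathbf B$;
- vectors $a$ and $b$ in the row spaces of $\mathbf A$ and $\mathbf B$.

The maximal minors of $\mathbf A,\mathbf G,\mathbf B,\mathbf H$ are all non-zero. Stack the all-ones row, $\mathbf G\operatorname{diag}(b)^{-1}$ and $\mathbf H\operatorname{diag}(a)^{-1}$. On any $2m+1$ columns the entries of $a$ and $b$ are free variables, and the Laplace expansion of the minor consists of distinct monomials with non-zero coefficients. A generic completion $\mathbf C$ of the stack to $I$ rows therefore has k-rank $I$.

The model is unique by Remark 2. Condition (3) fails for the set of all components, since $3(I-1)\le2F-2$. Finally, each of

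$$\mathbf A\mathbf B^{\mathrm T},\qquad\mathbf A\operatorname{diag}(b)\mathbf C^{\mathrm T},\qquad\mathbf B\operatorname{diag}(a)\mathbf C^{\mathrm T}$$

has $m$ zero columns. Its rank is thus at most $F-I+1$, in violation of (12).

Theorem 2 can also be applied to just those sets of components on which (3) fails. By Remark 4, the resulting criterion strictly contains that of Lovitz and Petrov, including its merged form (Theorem 11 of Reference [3]).

**Corollary 3 (subset form)**

Suppose that for each set $S$ of two or more components, the submodel on $S$ satisfies, after some merging of modes, either the single inequality (3) or the hypotheses of Theorem 2. Then the model (1) is unique.

*Proof*

We follow the reduction in Reference [3]. Suppose that there is a different decomposition with at most $F$ non-zero terms. Partition the terms of (1) and the negatives of the competing terms into minimal sets with zero sum. Some part consists of a set $S$ of at least two original terms and at most $|S|$ competing terms. The submodel on $S$ is then not unique, however the modes are merged, so it cannot satisfy the hypotheses of Theorem 2.

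By Corollary 10 of Reference [3], if $n$ rank-1 arrays form a minimal set with zero sum, their ranks $r_\delta$ in the individual modes satisfy $\sum_\delta(r_\delta-1)\le n-2$. Here $n\le2|S|$, so (3) also fails for every merging. ■

## 4. CONCLUSIONS

The proof of Theorem 2 separates the $2F$ in condition (2) into two halves. One half is spent on removing the terms of a competing decomposition, and Corollary 1(ii) shows that no property of a single mode can save it. The other half excludes Khatri–Rao products from a null space. It is needed in full for Vandermonde loadings, but one generic mode with a number of rows proportional to $F$ does this work alone, at a bounded cost to the other modes.

We give no efficient method for computing higher k-ranks exactly, and the certificates of Theorem 4 recover only part of the generic gain. Closing that gap with a polynomial-time test remains open.

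## APPENDIX: Proof of Theorem 4

Take a null pair of level $L$ for $\mathbf A$, on the set $T$, and any $Q$ with $|Q|<k_{\mathbf A}$. A non-zero null vector has more than $k_{\mathbf A}$ non-zero entries. Restriction to $T':=T\setminus Q$ is therefore injective on the product of the two spaces, and hence on each of them. We obtain a null pair $\mathcal U,\mathcal V\subseteq\mathbb C^{T'}$ of level $L$ for $\mathbf A/Q$, with unchanged dimensions.

Let $\mathcal C$ be the row space of $\mathbf A/Q$ restricted to $T'$. It has full support. Put

$$d:=|T'|-\dim\mathcal U-\dim\mathcal V$$

Since $\mathcal{CU}\perp\mathcal V$, we have $\dim\mathcal{CU}\le\dim\mathcal U+d$. Choose a non-zero subspace $\mathcal Z\subseteq\mathcal U$ that minimizes $\rho:=\dim\mathcal{CZ}/\dim\mathcal Z$, and put $z:=\dim\mathcal Z$. As $\dim\mathcal U\ge\max(L,z)$,

$$1\le\rho\le1+d/L,\qquad(\rho-1)z\le d\tag{13}$$

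The next step is Petridis's proof of Plünnecke's inequality [15], in linear form (compare Reference [16]). We claim that

$$\dim\mathcal{ECZ}\le\rho\dim\mathcal{EZ}$$

whenever $\mathcal E$ is spanned by vectors without zero entries. This is clear for $\mathcal E=0$. Adjoin one such vector $c$ to $\mathcal E$, and put $\mathcal W:=\{u\in\mathcal Z:cu\in\mathcal{EZ}\}$. The dimension of $\mathcal{EZ}$ increases by $z-\dim\mathcal W$. Since $c\,\mathcal{CW}\subseteq\mathcal{ECZ}$, the dimension of $\mathcal{ECZ}$ increases by at most

$$\dim\mathcal{CZ}-\dim\mathcal{CW}\le\rho(z-\dim\mathcal W)$$

The claim follows by induction. With $\mathcal E=\mathcal C$ it gives $\dim\mathcal{CCZ}\le\rho^2z$.

Let $S$ be the support of $\mathcal Z$. The space $\mathcal V|_S$ has dimension at least $L$ and is orthogonal to $\mathcal{CZ}$, so $|S|\ge\rho z+L$. There are two cases:

- If $\dim\mathcal{CCZ}=|S|$, then (13) gives $L\le\rho(\rho-1)z\le d+d^2/L$, and so $d\ge\varphi L$.
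- Otherwise, let $(\mathbf A/Q)\odot(\mathbf A/Q)$ have k-rank at least $h$. Lemma 1 on $S$ and (13) give $h-1\le(\rho^2-1)z\le2d+d^2/L$, and so $d\ge\sqrt{L(L+h-1)}-L$.

Under the hypothesis of (i), $\mathcal{CC}=\mathbb C^{T'}$ and the first case applies. Thus $F-|Q|\ge|T'|\ge(2+\varphi)L$, which proves (i).

For (ii), choose $Q$ inside $T$, which is possible because $|T|>k_{\mathbf A}>j$. Then $|T|+1-\dim\mathcal U-\dim\mathcal V=j+1+d$, and the two cases give the stated bound. ■

## REFERENCES

1. Kruskal JB. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 1977; **18**: 95–138.
2. Sidiropoulos ND, Bro R. On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* 2000; **14**: 229–239.
3. Lovitz B, Petrov F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 2023; **11**: e27. Statement numbers refer to arXiv:2103.15633.
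4. Domanov I, De Lathauwer L. On the uniqueness of the canonical polyadic decomposition of third-order tensors, Parts I and II. *SIAM J. Matrix Anal. Appl.* 2013; **34**: 855–903.
5. Gubkin P. On unique tensor rank decomposition of 3-tensors. arXiv:2112.13793.
6. Taveira Blomenhofer A, Lovitz B. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.
7. Sivan S. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.
8. Derksen H. Kruskal's uniqueness inequality is sharp. *Linear Algebra Appl.* 2013; **438**: 708–712.
9. Chiantini L, Ottaviani G. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 2012; **33**: 1018–1037.
10. Kothari PK, Moitra A, Wein AS. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344.
11. Mirandola D, Zémor G. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 2015; **61**: 4928–4937.
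12. Hamidoune YO. An isoperimetric method in additive theory. *J. Algebra* 1996; **179**: 622–630.
13. Rhodes JA. A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra Appl.* 2010; **432**: 1818–1824.
14. Couvreur A, Gaborit P, Gauthier-Umaña V, Otmani A, Tillich J-P. Distinguisher-based attacks on public-key cryptosystems using Reed–Solomon codes. *Des. Codes Cryptogr.* 2014; **73**: 641–666.
15. Petridis G. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica* 2012; **32**: 721–733.
16. Lecouvey C. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica* 2014; **34**: 331–358.
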